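# Sampling Hierarchical Maximum Entropy Distributions at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical maximum entropy distribution maximizes a positively weighted sum of the entropies of $d$ successive coarse-grainings under a mean constraint. It is given by $d$ nested renormalization steps. These have closed forms only for special loss functions, and nested Monte Carlo takes time exponential in $d$. We ask whether this cost is necessary, and show in three settings that it is not. For linear coarse-grainings and any smooth, strongly convex loss with condition number $\kappa$, we sample to normalized Wasserstein accuracy $\varepsilon$ with $(2/\varepsilon)^{\mathrm{poly}(\kappa)}$ gradient evaluations, independently of the depth, the dimension and the weights. For losses and coarse-grainings given by Boolean circuits, sampling reduces in polynomial time to a single ground-state computation. For bounded losses, the relative entropy version has an exact sampler whose number of loss evaluations is bounded independently of the depth.

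## 1 Introduction

### 1.1 Background

Let $X^{(1)}=X$ be the state of a system, and let $X^{(i+1)}=T_i(X^{(i)})$ be successively coarser descriptions of it. Asadi [3], building on work with Abbe [4, 5], studies the distributions that are Pareto optimal for the entropies of all levels, given the mean of a loss $L$. Scalarization leads to the problem

$$\max_{P_X}\Big\{\sum_{i=1}^d\sigma_iH(X^{(i)})-\lambda\,\mathbb E[L(X)]\Big\},\qquad \sigma_i>0. \tag{1.1}$$

Its solution $\tilde P$ comes from a renormalization group that alternately takes a marginal and raises it to a power. For Gaussian models [3, 5], and for Dirichlet and one-dimensional Ising models [3], this iteration stays in a parametric family and can be carried out efficiently.

Without such an invariance, each level integrates a nonlinear function of the integrals below it. Asadi and Abbe [4] propose a multilevel Metropolis algorithm and test it on two layers. Alberici, Macris and Mingione [1] obtain measures of this type from Langevin dynamics with widely separated time scales. For general nested expectations, multilevel Monte Carlo achieves or approaches the rate $\varepsilon^{-2}$ at each fixed depth [22, 24]. However, as Syed and Wang [24] point out, their cost is exponential in the depth. The depth can be as large as the dimension, as happens when coordinates are decimated one at a time.

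This raises a question. *In the absence of hierarchical invariances, must the cost of sampling $\tilde P$ grow exponentially with the number of levels?* We know of no earlier bound, outside the closed-form cases, that is polynomial in both the depth and the accuracy.

Our answer rests on one feature of (1.1). Level $i$ is sampled at temperature $\sigma_1+\dots+\sigma_i$, and these temperatures increase with $i$. The nonlinearity introduced by a step is governed by the relative increase in temperature, so its total over all steps is controlled however many steps there are.

We combine this observation with several existing tools. The convex case uses randomized multilevel Monte Carlo [10, 20], which has been combined with gradient descent in [6] and with diffusions in [11, 13]. The way our estimators call coarser versions of one another resembles multilevel Picard iteration [9]. The discrete case uses the perturb-and-maximize method [12], with the noise of the nested logit model [8, 16], a relative of Ruelle's cascades [21]. The exact sampler uses a known Bernoulli factory for powers [17].

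### 1.2 Contributions of the Paper

1. **Strongly convex losses.** For linear coarse-grainings of $\mathbb R^n$ and a loss with condition number $\kappa$, we sample $\tilde P$ to normalized Wasserstein accuracy $\varepsilon$ with $(2/\varepsilon)^{\mathrm{poly}(\kappa)}$ expected gradient evaluations (Theorem 11). The bound does not depend on $n$, $d$ or $\sigma$. Total variation accuracy $\varepsilon$ costs $(2n/\varepsilon)^{\mathrm{poly}(\kappa)}$ evaluations and $d$ convex minimizations.

2. **Arbitrary losses on the hypercube.** We reduce sampling, at any depth and with exponentially small error, to maximizing one circuit of polynomial size (Theorem 14). Thus an NP oracle suffices, as it does for $d=1$ [14]. Moreover, the $d$ nested sums can be evaluated to polynomially many digits with a #P oracle.

3. **Bounded losses.** For hierarchical minimum relative entropy, we give an exact sampler that computes no marginals, and we determine its expected number of loss evaluations (Theorem 16).

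The first result is polynomial for each fixed $\kappa$. We do not obtain polynomial dependence on $\kappa$.

### 1.3 Organization of the Paper

Section 2 collects standard tools, and Section 3 writes the renormalization group in terms of effective losses. Sections 4, 5 and 6 prove the three results in turn and can be read independently. Section 7 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and $W_2$ for the quadratic Wasserstein distance. Functions satisfying Hessian bounds are assumed to be $C^2$.

**Lemma 1.** *Let $I\preceq\nabla^2U\preceq\kappa I$ and $\bar U(y)=-\tau\log\int e^{-U(z,y)/\tau}dz$. Then $I\preceq\nabla^2\bar U\preceq\kappa I$ and $\nabla\bar U(y)=\mathbb E[\nabla_yU(Z,y)]$, where $Z$ has density proportional to $e^{-U(\cdot,y)/\tau}$.*

*Proof.* Differentiation gives the gradient formula and $\nabla^2\bar U=\mathbb E[\nabla_y^2U]-\mathrm{Cov}(\nabla_yU)/\tau\preceq\kappa I$. Marginals of log-concave functions are log-concave [19]. Applying this to the convex function $U-|y|^2/2$ gives the lower bound. ∎

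Let $\frac12I\preceq\nabla^2U\preceq\kappa I$ on $\mathbb R^m$, and let $B$ be a two-sided Brownian motion. Any two solutions of

$$dZ_t=-\nabla U(Z_t)\,dt+\sqrt{2\tau}\,dB_t$$

approach each other at rate $e^{-t/2}$. The solution started from $0$ at time $-T$ therefore converges, as $T\to\infty$, to a stationary solution. We denote its value at time zero by $Z[U,\tau,B]$. This vector has density proportional to $e^{-U/\tau}$.

**Lemma 2.** *Let $Z=Z[U,\tau,B]$ and $Z'=Z[U',\tau',B]$ for two such potentials.*

*(a) $\|Z\|\le2|\nabla U(0)|+\sqrt{2m\tau}$.*

*(b) If $\tau=\tau'$ and $|\nabla U-\nabla U'|\le c$ everywhere, then $|Z-Z'|\le2c$.*

*(c) $\mathbb E\langle\nabla U(Z)-\nabla U'(Z'),Z-Z'\rangle=m(\sqrt\tau-\sqrt{\tau'})^2$.*

*Proof.* Integration by parts gives $m\tau=\mathbb E\langle\nabla U(Z),Z\rangle\ge\|Z\|^2/2-|\nabla U(0)|\,\|Z\|$, which implies (a). In (b), the difference $D_t$ of the solutions satisfies $\frac d{dt}|D_t|\le-|D_t|/2+c$. For (c), apply Itô's formula to $|D_t|^2$. Its mean is constant because the two solutions are jointly stationary. ∎

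A distribution on bit strings is *$k$-wise uniform* if any $k$ of its bits are independent and unbiased.

**Lemma 3** (Bazzi [7]). *There is an absolute constant $C$ with the following property. If $k\ge C\log^2(s/\delta)$ and $\delta\le1/2$, then the probabilities that a CNF formula with $s$ clauses is satisfied under the uniform distribution and under a $k$-wise uniform distribution differ by at most $\delta$.*

## 3 Renormalization Group and Effective Losses

Throughout, $\lambda$ is given. We call the accumulated coefficients $\tau_i:=\sigma_1+\dots+\sigma_i$ *temperatures*; they are denoted $\bar\sigma_i$ in [3]. Let $T_d$ be a constant map, so that level $d+1$ has a single state.

**Definition 1.** The *effective losses* are $V_1:=\lambda L$ and

$$V_{i+1}(y):=-\tau_i\log\int_{T_i^{-1}(y)}e^{-V_i(u)/\tau_i}\,du,\qquad1\le i\le d. \tag{3.1}$$

In the discrete case, the integral is a sum over attainable states. Set $F:=-V_{d+1}$, and let $\tilde P$ be the distribution under which $X^{(i)}$, given $X^{(i+1)}=y$, has density

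$$\tilde p_i(u\mid y)=\exp\big((V_{i+1}(y)-V_i(u))/\tau_i\big). \tag{3.2}$$

The $i$-th iterate of the renormalization group in [3] is proportional to $e^{-V_i/\tau_i}$. In terms of the normalizers $Z_i$ used there, $F=\sum_i\tau_i\log Z_i$. We recall why $\tilde P$ solves (1.1).

**Lemma 4** ([3, 5]). *Whenever the terms are finite,*

$$\sum_{i=1}^d\sigma_iH(X^{(i)})-\lambda\mathbb E[L(X)]=F-\sum_{i=1}^d\tau_iD\big(P_{X^{(i)}|X^{(i+1)}}\big\|\tilde P_{X^{(i)}|X^{(i+1)}}\big|P_{X^{(i+1)}}\big).$$

*Proof.* By (3.2), the $i$-th summand on the right equals $\mathbb E[V_i(X^{(i)})]-\mathbb E[V_{i+1}(X^{(i+1)})]-\tau_iH(X^{(i)}|X^{(i+1)})$. Sum over $i$ and use the chain rule. ∎

## 4 Strongly Convex Loss Functions

Let $X\in\mathbb R^n$, let the $T_i$ be surjective linear maps, and let $V:=\lambda L$ be smooth and strongly convex. After scaling and translating,

$$I\preceq\nabla^2V\preceq\kappa I,\qquad\nabla V(0)=0. \tag{4.1}$$

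Choose an orthonormal basis adapted to the increasing kernels of the maps $x\mapsto x^{(i)}$, and merge levels with equal kernels. An invertible linear change of $X^{(i)}$ shifts its entropy by a constant. We may therefore assume that

$$x=(x_1,\dots,x_d),\qquad x_i\in\mathbb R^{n_i},\ n_i\ge1,\qquad x^{(i)}=(x_i,\dots,x_d).$$

In this section we also allow $\sigma_i=0$ for $i\ge2$.

An *operation* is either one evaluation of $\nabla V$ in these coordinates, or $O(n)$ steps of real arithmetic and draws of uniform or Gaussian variables. The *cost* of a procedure is its expected number of operations.

### 4.1 Stability and Windows

**Lemma 5.** *Let $X\sim\tilde P$ and $1\le j\le i\le d$. Then $I\preceq\nabla^2V_i\preceq\kappa I$, and*

$$\nabla V_i(y)=\mathbb E\big[\nabla_yV_j(X^{(j)})\,\big|\,X^{(i)}=y\big], \tag{4.2}$$

$$\|X\|\le\sqrt{n\tau_d},\qquad|\nabla V_i(y)|\le\kappa\big(\sqrt{n\tau_d}+|y|\big). \tag{4.3}$$

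*Proof.* The first two claims follow from Lemma 1 by induction. By (4.2) and integration by parts in (3.2),

$$\mathbb E\langle X_s,\nabla_{x_s}V(X)\rangle=\mathbb E\langle X_s,\nabla_{x_s}V_s(X^{(s)})\rangle=n_s\tau_s.$$

Since $\langle x,\nabla V(x)\rangle\ge|x|^2$, summing over $s$ bounds $\|X\|$. The same argument applies conditionally on $X^{(i)}=0$. Then (4.2) with $j=1$ gives $|\nabla V_i(0)|\le\kappa\sqrt{n\tau_d}$. Finally, $\nabla V_i$ is $\kappa$-Lipschitz. ∎

The next lemma shows that a change of temperatures is not amplified from level to level. It holds with equality for $V(x)=|x|^2/2$.

**Lemma 6** (Stability). *If $\tilde P$ and $\tilde P'$ have the same loss and temperatures $(\tau_i)$ and $(\tau_i')$, then*

$$W_2(\tilde P,\tilde P')^2\le\sum_{i=1}^dn_i\big(\sqrt{\tau_i}-\sqrt{\tau_i'}\big)^2.$$

*Proof.* Take independent Brownian motions $B^1,\dots,B^d$. For $i=d,\dots,1$, set

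$$X_i=Z[V_i(\cdot,X^{(i+1)}),\tau_i,B^i],\qquad X_i'=Z[V_i'(\cdot,X'^{(i+1)}),\tau_i',B^i].$$

This couples $\tilde P$ and $\tilde P'$. The paths $B^i,\dots,B^d$ determine $X^{(i)}$ and $X'^{(i)}$. Given these paths, $X$ has law $\tilde P(\cdot|X^{(i)})$ and $X'$ has law $\tilde P'(\cdot|X'^{(i)})$. Hence, by (4.2),

$$\mathbb E\langle\nabla_{x_i}V(X)-\nabla_{x_i}V(X'),X_i-X_i'\rangle=\mathbb E\langle\nabla_{x_i}V_i(X^{(i)})-\nabla_{x_i}V_i'(X'^{(i)}),X_i-X_i'\rangle.$$

By Lemma 2(c), applied conditionally on $B^{i+1},\dots,B^d$, the right side equals $n_i(\sqrt{\tau_i}-\sqrt{\tau_i'})^2$. By (4.1), the left sides sum to at least $\|X-X'\|^2$. ∎

The distribution $\tilde P$ need not be log-concave. However, any number of consecutive levels with nearby temperatures form a single log-concave block.

**Lemma 7** (Windows). *Let $0<\eta\le1/(2\kappa)$ and $j<i\le d+1$, with $\tau_j\ge(1-\eta)\tau_{i-1}$. Write $x^{(j)}=(z,y)$, where $y=x^{(i)}$. Under $\tilde P$, the conditional density of $z$ given $y$ is proportional to $e^{-U_y(z)/\tau_j}$, where*

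$$U_y(z)=V_j(z,y)-\sum_{j<s<i}\nu_sV_s(x^{(s)}),\qquad\nu_s=\frac{\tau_j}{\tau_{s-1}}-\frac{\tau_j}{\tau_s}.$$

*Moreover, $\nu_s\ge0$, $\sum_s\nu_s\le\eta$, and*

$$\tfrac12I\preceq\nabla^2U_y\preceq\kappa I,\qquad|\nabla U_y-\nabla U_{y'}|\le2\kappa|y-y'|.$$

*Proof.* Multiply (3.2) over the levels $j,\dots,i-1$. The $\nu_s$ are nonnegative because the temperatures are nondecreasing, and their sum telescopes to $1-\tau_j/\tau_{i-1}$. The remaining bounds follow from Lemma 5. ∎

The potential $U_y$ still involves every effective loss inside the window, but with small total weight. We will therefore need those losses only at a lower accuracy.

### 4.2 Multilevel Simulation

Fix $\alpha>2$ and put $\beta=(\alpha+2)/2$, so that $2<\beta<\alpha$. Constants $C$ depend only on $\alpha$. Constants $K\ge1$ are bounded by a polynomial in $\kappa$ that depends only on $\alpha$. Both may change from line to line.

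**Definition 2.** Let $A\ge1$. A random vector $Y$ is *$(M,A)$-simulable* if $\|Y\|\le M$ and there are random vectors $Y_\delta$, $0<\delta\le1$, on the same probability space such that:

- $\|Y_\delta-Y\|\le\delta M$;
- for $\delta\le\delta'$, the pair $(Y_\delta,Y_{\delta'})$ can be generated at cost $A\delta^{-\alpha}$.

The following is a truncated form of the estimator of Rhee and Glynn [20].

**Lemma 8.** *Let $Y$ be $(M,A)$-simulable and $0<\delta\le1$. At cost $CA\delta^{\beta-\alpha}$, one can generate $G$ with*

$$|\mathbb EG-\mathbb EY|\le\delta M,\qquad\|G\|^2\le C\delta^{2-\beta}M^2.$$

*At cost $CA\delta^{-\alpha}$, one can estimate $\mathbb EY$ with $L^2$ error at most $2\delta M$.*

*Proof.* Let $J=\lceil\log_2(1/\delta)\rceil$, $\Delta_0=Y_1$, and $\Delta_k=Y_{2^{-k}}-Y_{2^{1-k}}$ for $k\ge1$. Then $\|\Delta_k\|\le3\cdot2^{-k}M$. Draw $k\ge0$ with probability $\pi_k=(1-2^{-\beta})2^{-\beta k}$. Return $G=\Delta_k/\pi_k$ if $k\le J$, and $G=0$ otherwise.

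The mean of $G$ is $\mathbb EY_{2^{-J}}$. Its second moment is at most $CM^2\sum_{k\le J}2^{(\beta-2)k}$, and its cost is at most $CA\sum_{k\le J}2^{(\alpha-\beta)k}$. For the last claim, average $\lceil C\delta^{-\beta}\rceil$ independent copies. ∎

Next, a Langevin sample can be produced with the same cost exponent as its drift. Jacot [13] proves a result of this kind for the numerical solution of SDEs. We need a stationary version, free of the dimension and of logarithmic factors.

**Lemma 9.** *Let $\frac12I\preceq\nabla^2U\preceq\kappa I$ on $\mathbb R^m$, with $m\le n$, $m\tau\le1$ and $M\ge1$. Suppose that, for every input $z$, the vector $\nabla U(z)$ is the mean of a $(2\kappa(M+|z|),A)$-simulable vector. Then $Z[U,\tau,B]$ is $(KM,KA)$-simulable.*

*Proof.* Let $Z_t$ be the stationary solution. Since $|\nabla U(0)|\le2\kappa M$, Lemma 2(a) gives $\|Z_t\|\le KM$. Hence $\|Z_{t+h}-Z_t\|\le KM\sqrt h$ for $h\le1$, and

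$$Z_{t+h}=Z_t-h\nabla U(Z_t)+\sqrt{2\tau}(B_{t+h}-B_t)+\rho,\qquad\|\rho\|\le KMh^{3/2}.$$

*One step.* For an accuracy $\delta\le1/\kappa$, set $h=1/\lceil\delta^{-\beta}\rceil$, so that $h\le\delta^\beta\le\delta^2$. Update

$$\hat Z_{t+h}=\hat Z_t-hG+\sqrt{2\tau}(B_{t+h}-B_t),$$

where $G$ comes from Lemma 8 at the point $\hat Z_t$, using fresh randomness. Write $G=\nabla U(\hat Z_t)+b+\zeta$. Here $b$ is the conditional bias, and $\zeta$ has mean zero given $B$ and all earlier draws. With $r=\|\hat Z_t-Z_t\|$,

$$\|b\|\le K\delta(M+r),\qquad\|\zeta\|^2\le K\delta^{2-\beta}(M+r)^2.$$

The map $z\mapsto z-h\nabla U(z)$ is $(1-h/2)$-Lipschitz, and $\zeta$ is orthogonal to all other terms. So the new error $r'$ satisfies

$$\begin{aligned}r'^2&\le\big((1-h/2)r+Kh\delta(M+r)\big)^2+Kh^2\delta^{2-\beta}(M+r)^2\\&\le(1-h/2)r^2+K_0h\delta^2(M^2+r^2),\end{aligned}$$

where we used convexity of the square, and $K_0$ is a fixed constant of type $K$. For $\delta\le\delta_0:=\min\{1/\kappa,(4K_0)^{-1/2}\}$, it follows that

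$$r'^2\le(1-h/4)r^2+K_0h\delta^2M^2. \tag{4.4}$$

*Epochs.* Given a target accuracy $\varepsilon\le1$, let $J=\lceil\log_2(1/\varepsilon)\rceil$. Start from $0$ at time $-9J$. Run $J$ epochs of length $9$, using accuracy $\delta_k=2^{-k}\delta_0$ in epoch $k$. Since $e^{-9/4}<1/8$, (4.4) shows that the errors at the ends of the epochs satisfy

$$r_k^2\le r_{k-1}^2/8+4^{-k}M^2.$$

Thus $4^Jr_J^2\le r_0^2+2M^2$, and $r_J\le K\varepsilon M$. The cost is at most

$$\sum_{k\le J}9\lceil\delta_k^{-\beta}\rceil\,CA\delta_k^{\beta-\alpha}\le KA\varepsilon^{-\alpha}.$$

To run two accuracies jointly, draw $B$ on the union of their time grids. ∎

### 4.3 The Sampler

Replacing $V(x)$ by $V(cx)/c^2$ and $\tau_i$ by $\tau_i/c^2$ preserves (4.1) and divides $X$ by $c$. We may therefore assume that $n\tau_d=1$.

**Definition 3.** Level $i$ has *price* $A\ge1$ if, for every $y$ and every $\delta>0$, one can estimate $\nabla V_i(y)$ with $L^2$ error at most $\delta\kappa(1+|y|)$ at cost $A\delta^{-\alpha}$.

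For $\delta\ge1$, the estimate $0$ suffices by (4.3), and no call is made. Level $1$ has price $1$.

**Lemma 10.** *There is a constant $K_1$ of type $K$, independent of $\eta$, with the following property. In the setting of Lemma 7, suppose that level $j$ has price $A$ and that all levels $j<s<i$ have price $A'$. Put $\bar A=A+\eta^\alpha A'$. Then:*

*(a) for every $y$, the vector $Z(y):=Z[U_y,\tau_j,B]$ is $(K_1(1+|y|),K_1\bar A)$-simulable;*

*(b) if $i\le d$, level $i$ has price $K_1\bar A$.*

*Proof.* Let $M=1+|y|$. Draw an index $S$ that equals $s$ with probability $\nu_s/\eta$, and set

$$Y=\nabla_z\big[V_j(z,y)-\eta V_S(x^{(S)})\big].$$

With the remaining probability, omit the second term. Then $\mathbb EY=\nabla U_y(z)$, and $|Y|\le2\kappa(M+|z|)$ by (4.3).

Form $Y_\delta$ by estimating $\nabla V_j$ at accuracy $\delta$ and $\nabla V_S$ at the lower accuracy $\delta/\eta$. Each estimate contributes an error of at most $\delta\kappa(M+|z|)$. A pair of approximations with the same $S$ costs at most $C\bar A\delta^{-\alpha}$. Lemma 9 now gives (a).

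By (4.2), $\nabla V_i(y)$ is the mean of $Y'=\nabla_yV_j(Z(y),y)$, and $\|Y'\|\le KM$. Approximate $Y'$ by estimating $\nabla_yV_j$ at accuracy $\delta$ at the point $(Z_\delta(y),y)$, where $Z_\delta(y)$ comes from (a). The error is at most

$$\kappa\|Z_\delta(y)-Z(y)\|+\delta\kappa\big(M+\|Z_\delta(y)\|\big)\le K\delta M.$$

So $Y'$ is $(KM,K\bar A)$-simulable. The last part of Lemma 8, at accuracy $\delta/(2K)$, gives (b). ∎

We can now prove the main result.

**Theorem 11.** *Fix $\alpha>2$. There is a constant $K$, bounded by a polynomial in $\kappa$, with the following property. Under (4.1), for all $n$, $d$, $\sigma$ and $0<\varepsilon\le1$, one can generate a sample whose law $\hat P$ satisfies*

$$W_2(\hat P,\tilde P)\le\varepsilon\sqrt{n\tau_d}$$

*at cost at most $(2/\varepsilon)^K$. One can also do so at cost at most $K^N\varepsilon^{-\alpha}$, where $N\le\min\{d,\,1+K\log(\tau_d/\tau_1)\}$.*

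*Proof.* Assume that $n\tau_d=1$. Put $\eta=\min\{1/(2\kappa),1/(2K_1)\}$, so that $K_1\eta^\alpha\le1/2$.

*Windows.* Partition the levels into consecutive windows, starting from level $1$. A window that begins at $j$ contains all $s\ge j$ with $(1-\eta)\tau_s\le\tau_j$. The initial temperatures of successive windows grow by a factor of at least $e^\eta$. The number $N$ of windows is therefore at most $\min\{d,1+\eta^{-1}\log(\tau_d/\tau_1)\}$.

*Prices.* Suppose that the first level of a window has price $A$. Then every level of that window, and the first level of the next, has price $2K_1A$. This follows by induction on the level from Lemma 10(b), because

$$K_1\big(A+\eta^\alpha\cdot2K_1A\big)\le2K_1A. \tag{4.5}$$

Hence all levels have price $(2K_1)^N$.

*Sampling.* Give each window an independent Brownian motion, and process the windows from coarsest to finest. Build $X$ by appending $Z(y)$ to the coordinates $y$ already drawn. By Lemma 7, $X\sim\tilde P$. Build $\hat X$ in the same way, using the approximations $Z_\delta(\hat y)$ of Lemma 10(a).

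Suppose that $\|y-\hat y\|=r$ before some window. Then $\|\hat y\|\le1+r$ by (4.3). Lemmas 2(b) and 7 give $\|Z(y)-Z(\hat y)\|\le4\kappa r$. So the error after this window is at most

$$r+4\kappa r+\delta K_1(2+r)\le K(r+\delta).$$

Enlarging $K$, we get $\|X-\hat X\|\le K^N\delta$. Take $\delta=\varepsilon K^{-N}$. The total cost is at most $2NK_1(2K_1)^N\delta^{-\alpha}$, which proves the second bound after enlarging $K$ again.

*Removing the temperature ratio.* Replace each $\tau_i$ by $\tau_i'=\max\{\tau_i,\varepsilon^2\tau_d/4\}$. By Lemma 6, this moves $\tilde P$ by at most $\varepsilon/2$ in $W_2$. The new temperatures are nondecreasing, and $\tau_d'/\tau_1'\le4/\varepsilon^2$. Applying the second bound at accuracy $\varepsilon/2$ gives the cost

$$K^{1+2K\log(2/\varepsilon)}(2/\varepsilon)^\alpha\le(2/\varepsilon)^{\alpha+\log_2K+2K\log K}.$$

This proves the first bound. ∎

**Remark 1.** The depth disappears in (4.5). A recursive call either passes to the start of a window or relaxes the accuracy by the factor $1/\eta$. The second kind of call saves more than the overhead of the recursion.

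The Wasserstein bound need not resolve blocks whose temperature is far below $\tau_d$. The following corollary resolves all blocks.

**Corollary 12.** *Under (4.1), one can sample within total variation distance $\varepsilon$ of $\tilde P$ at cost $(2n/\varepsilon)^K$, together with $d$ minimizations of $V$ over affine subspaces.*

*Proof.* Draw the blocks in the order $i=d,\dots,1$. Given $X^{(i+1)}=y$, the law of $(X_1,\dots,X_i)$ is the hierarchical distribution with loss $V(\cdot,y)$ and temperatures $\tau_1,\dots,\tau_i$. Translate its minimizer to the origin, apply Theorem 11 at accuracy $\delta$, and keep only the last block $\hat X_i$. In a suitable coupling, $\|\hat X_i-X_i\|\le\delta\sqrt{n\tau_i}$.

Output $\hat X_i+g$, with an independent $g\sim N(0,s^2\tau_iI)$. Its total variation distance from $X_i+g$ is at most $\delta\sqrt n/s$. By Lemma 5 and integration by parts,

$$\mathbb E|\nabla\log\tilde p_i(X_i|y)|^2=-\mathbb E\,\Delta\log\tilde p_i(X_i|y)\le n\kappa/\tau_i.$$

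Hence the distance between $X_i+g$ and $X_i$ is at most $\mathbb E|\langle g,\nabla\log\tilde p_i(X_i|y)\rangle|\le s\sqrt{n\kappa}$.

Take $s=\varepsilon/(2d\sqrt{n\kappa})$ and $\delta=s\varepsilon/(2d\sqrt n)$. Each conditional law is then sampled with error at most $\varepsilon/d$, uniformly in $y$, and these errors add. The cost bound follows from $d\le n$. ∎

## 5 Arbitrary Loss Functions on the Hypercube

Now let $X\in\{0,1\}^n$. An *instance* consists of Boolean circuits for the $T_i$ and for an integer-valued $L$, together with rationals $\lambda$ and $\sigma_i>0$ written in binary. Let $\ell$ be its total length. Sampling is NP-hard already for $d=1$, so here the question is whether depth adds any further difficulty.

For $a,b\in(0,1)$, define

$$\xi_i(a,b)=\tau_{i-1}\log\sin\frac{\pi a\tau_{i-1}}{\tau_i}+\sigma_i\log\sin\frac{\pi a\sigma_i}{\tau_i}-\tau_i\log\sin(\pi a)-\sigma_i\log\log\frac1b,$$

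omitting the first term when $i=1$. Attach independent uniform variables $a_{i,u},b_{i,u}$ to each state $u$ of each level $i\le d$, and put

$$\Phi(x)=-\lambda L(x)+\sum_{i=1}^d\xi_i\big(a_{i,x^{(i)}},b_{i,x^{(i)}}\big). \tag{5.1}$$

Let $\Gamma$ denote a standard Gumbel variable, with distribution function $\exp(-e^{-t})$. The next lemma identifies $\tilde P$ with a nested logit model [8, 16].

**Lemma 13.** *The maximizer of $\Phi$ has law $\tilde P$, and $\max\Phi$ has the law of $F+\tau_d\Gamma$.*

*Proof.* The variable $\xi_1$ has the law of $\tau_1\Gamma$. Put $\theta=\tau_i/\tau_{i+1}\in(0,1)$. Kanter's formula [15] states that $S=e^{\xi_{i+1}/\tau_i}$ satisfies $\mathbb Ee^{-tS}=e^{-t^\theta}$. For independent $\Gamma$ and $S$, it follows that

$$\mathbb P(\Gamma+\log S\le t)=\mathbb E\exp(-Se^{-t})=\exp(-e^{-\theta t}).$$

Thus $\tau_i\Gamma+\xi_{i+1}$ has the law of $\tau_{i+1}\Gamma$.

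Truncate the sum in (5.1) at level $i$, and maximize over $\{x:x^{(i)}=u\}$. We claim that the maximum has the law of $-V_i(u)+\tau_i\Gamma$, and that the maximizer is independent of it with law $\tilde P(\cdot|X^{(i)}=u)$. This is clear for $i=1$.

Assume it for level $i$. Different states $u$ use independent variables. By the standard property of Gumbel maxima, the largest value over $u\in T_i^{-1}(y)$ has the law of $-V_{i+1}(y)+\tau_i\Gamma$. The state attaining it is independent of this value and has law (3.2). If $i<d$, adding $\xi_{i+1}$ completes the induction. If $i=d$, we obtain the lemma. ∎

The function $\Phi$ involves exponentially many random variables, so it is not yet an algorithm. However, the event that a given state maximizes it is a single conjunction of comparisons, at every depth. This allows us to compress the randomness.

**Theorem 14.** *There is a deterministic algorithm that takes an instance, $\varepsilon\in(0,1/2)$ and a seed, and builds a circuit for a rational-valued function $\hat\Phi$ on $\{0,1\}^n$. Its seed length and running time are polynomial in $\ell$ and $\log(1/\varepsilon)$. For a uniform seed:*

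*(a) the law of the lexicographically first maximizer of $\hat\Phi$ is within total variation distance $\varepsilon$ of $\tilde P$;*

*(b) the distribution functions of $\max\hat\Phi$ and $F+\tau_d\Gamma$ differ by at most $\varepsilon$.*

*Proof.* *Rounding.* Set $\rho=\varepsilon/(32d2^n)$ and $\gamma=\varepsilon\sigma_14^{-n}/16$. At most $2d2^n$ uniform variables occur in $\Phi$. All of them lie in $[\rho,1-\rho]$, except with probability $\varepsilon/8$. Each $\Phi(x)$ contains its own independent copy of $\xi_1$, whose density is at most $1/\sigma_1$. So all values of $\Phi$ are more than $2\gamma$ apart, except with probability $\binom{2^n}2\cdot4\gamma/\sigma_1\le\varepsilon/8$.

Since $\sin(c\pi a)\ge c\sin(\pi a)$ for $0<c\le1$, the partial derivatives of $\xi_i$ on $[\rho/2,1-\rho/2]^2$ are $O(\tau_d/\rho)$. Replace each uniform variable by the midpoint of its dyadic interval of length $2^{-m}$. Evaluate (5.1) to polynomial precision, and call the result $\Phi'$. A polynomial $m$ ensures that $|\Phi'-\Phi|\le\gamma$ whenever all the variables lie in $[\rho,1-\rho]$.

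The maximizers of $\Phi$ and $\Phi'$ therefore agree with probability at least $1-\varepsilon/4$. The distribution functions of their maxima differ by at most $\varepsilon/8+\gamma/\tau_d\le\varepsilon/4$.

*Compression.* The function $\Phi'$ is determined by a table of random bits. For fixed $x$, the value $\Phi'(x)$ reads $2md$ fixed positions of the table. The event that $x$ is the first maximizer is a conjunction, over $x'\ne x$, of conditions on at most $4md$ bits each. It is therefore expressed by a CNF formula with at most $2^{n+4md}$ clauses. The same holds for each event $\{\max\Phi'\le t\}$.

By Lemma 3, a $k$-wise uniform table changes each of these probabilities by at most $\varepsilon2^{-n-1}$, for some

$$k=O\big((n+md+\log(1/\varepsilon))^2\big).$$

Index the table by elements $w$ of a field $\mathbb F_{2^r}$, with $r$ polynomial. Let the seed specify a polynomial $f$ of degree less than $k$ over this field, and let entry $w$ be the first bit of $f(w)$. This table is $k$-wise uniform, and each entry is computable in polynomial time. Define $\hat\Phi$ to be $\Phi'$ with this table. Then (b) holds, and summing over $x$ gives (a). ∎

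**Corollary 15.** *In time polynomial in $\ell$ and $\log(1/\varepsilon)$:*

*(a) a randomized algorithm with an NP oracle samples within total variation distance $\varepsilon$ of $\tilde P$;*

*(b) a deterministic algorithm with a #P oracle computes $F$, and any given $\tilde P(x)$, to additive error $\varepsilon$.*

*Proof.* An NP oracle finds the maximum and the first maximizer of a circuit by binary search. This gives (a).

The number of seeds with a given first maximizer, or with maximum at most $t$, is thus a function in $\#\mathrm P^{\mathrm{NP}}$. Toda and Watanabe [25] show that all such functions are computable in polynomial time with a #P oracle. This gives $\tilde P(x)$.

Finally, $F$ is the $1/e$-quantile of $F+\tau_d\Gamma$, and $|F|\le\max|\lambda L|+n\tau_d$. Apply Theorem 14 with accuracy $c\varepsilon/\max\{1,\tau_d\}$, for a small absolute constant $c$, and locate this quantile by bisection. ∎

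**Remark 2.** Lemma 4 needs only $\tau_i>0$. Corollary 15(a), however, cannot be extended to weights $\sigma_i$ of both signs unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. This follows by a routine reduction from games against nature [18].

In such a game, $n$ bits are set in a fixed order, each by a maximizing player or by a fair coin, and a circuit pays $0$ or $1$. By [23], it is PSPACE-hard to distinguish value $g\ge2/3$ from $g\le1/3$. Prepend a bit of the player which, when zero, changes the payoff to $1/2$. Let $-\lambda L$ be $12n$ times the payoff, and decimate the bits in reverse order of play. Give the player's bits temperature $1$ and the coins temperature $144n^2$.

Every $V_i$ has oscillation at most $12n$. Up to a state-independent constant and an error in $[0,1]$, step (3.1) acts on $-V_i$ as a maximum at a player's bit and as an average at a coin. The latter uses $\log\cosh t\le t^2/2$. The log-odds of the first bit are therefore within $n$ of $12n(g-1/2)$, so one sample decides the game with high probability.

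## 6 Hierarchical Minimum Relative Entropy

Let $Q$ be a prior, and let all spaces be standard Borel. The minimizer $\tilde P$ of

$$\sum_{i=1}^d\sigma_iD(P_{X^{(i)}}\|Q_{X^{(i)}})+\lambda\mathbb E[L(X)]$$

is given by (3.1) and (3.2), with $du$ replaced by the conditional law $Q_i(du|y)$ of $X^{(i)}$ given $X^{(i+1)}=y$ [3, 5]. Assume that these conditional laws can be sampled, and that $0\le\lambda L\le\Lambda\sigma_1$. Put $\theta_i=\tau_i/\tau_{i+1}$, with $\tau_{d+1}=\infty$.

**Algorithm 1** (Hierarchical rejection). Run Try at the single state of level $d+1$, where:

- Try$(1,x)$ returns $x$ with probability $e^{-\lambda L(x)/\sigma_1}$, and otherwise fails.
- Try$(i+1,y)$ performs rounds $k=1,2,\dots$. In round $k$, it draws $u\sim Q_i(\cdot|y)$ and runs Try$(i,u)$. If that call returns a point, it returns the same point. Otherwise it fails with probability $\theta_i/k$, and continues with the remaining probability.

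The stopping rule $\theta/k$ is the Bernoulli factory for the power $\theta$ [17]. The following theorem shows that its cost telescopes under nesting.

**Theorem 16.** *Algorithm 1 returns an exact sample from $\tilde P$. Its expected number of evaluations of $L$ is*

$$\mathbb E_{\tilde P}\big[e^{\lambda L(X)/\sigma_1}\big]\le e^\Lambda,$$

*and it makes at most $d$ conditional draws per evaluation.*

*Proof.* We claim that the expected number of evaluations that Try$(i,u)$ makes in a set $E$ is

$$e^{-V_i(u)/\tau_i}\int_Ee^{\lambda L(x)/\sigma_1}\,\tilde P(dx|X^{(i)}=u). \tag{6.1}$$

An evaluated point is accepted with probability $e^{-\lambda L(x)/\sigma_1}$, and acceptance ends the call. So (6.1) implies that the call returns a point of $E$ with probability $e^{-V_i(u)/\tau_i}\tilde P(E|X^{(i)}=u)$.

The claim is clear for $i=1$. If it holds at level $i$, then each round of Try$(i+1,y)$ succeeds with probability $r=e^{-V_{i+1}(y)/\tau_i}$. By the binomial series, the expected number of rounds is

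$$\sum_{k\ge0}(1-r)^k\prod_{j=1}^k\Big(1-\frac{\theta_i}j\Big)=r^{\theta_i-1}.$$

Each round is independent of the event that it is reached. The expected count for Try$(i+1,y)$ is therefore (6.1) integrated against $r^{\theta_i-1}Q_i(du|y)$. Since

$$r^{\theta_i-1}e^{-V_i(u)/\tau_i}Q_i(du|y)=e^{-V_{i+1}(y)/\tau_{i+1}}\,\tilde P(du|y),$$

the claim holds at level $i+1$. At level $d+1$ the prefactor equals $1$, which gives both the output law and the expected number of evaluations. Finally, every conditional draw lies on a chain of $d$ draws that ends in an evaluation. ∎

## 7 Conclusion

Hierarchical maximum entropy distributions can be sampled at any depth without a hierarchical invariance. Well-conditioned convex losses admit polynomial-time sampling, discrete losses need only one ground state, and bounded losses admit exact rejection sampling. Each proof uses the positivity of the weights. It makes the corrections within a window sum to at most $\eta$, and it gives the inequality $\tau_i/\tau_{i+1}<1$ required by the stable laws and by the stopping rule.

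It remains open whether the cost in Theorem 11 can be made polynomial in $\kappa$ and, more broadly, whether convexity of the loss alone suffices for polynomial-time sampling.
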